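\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\fN}{f_{\mathrm N}}
\newcommand{\fA}{f_{\mathrm A}}
\newcommand{\HB}{\mathrm{H}_{\calB}}
\newcommand{\Hr}{\mathrm{H}_{\mathrm r}}
\newcommand{\PB}{\mathbb{P}_{\calB}}
\newcommand{\EF}{\mathrm{E}_{\calB}^{\mathrm{Fix}}}
\newcommand{\MMD}{\mathrm{MMD}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of Exponential Consistency for Low-Complexity Outlier Tests on Continuous Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error exponent bounds of Zhu and Zhou (2026) for their low-complexity outlier hypothesis tests based on the maximum mean discrepancy (MMD). One event rules out misclassification, for known and unknown numbers of outliers and for all iterations at once. Its probability is bounded by an elementary two-sample estimate, and the only concentration result we quote is the scalar Hoeffding inequality. For a kernel bounded by $K_0$, the argument improves the misclassification exponent from $\MMD^4/(96K_0^2)$ to $\MMD^2/(24K_0)$, and it also improves the false reject and false alarm exponents. The main theorem of Zhu and Zhou further asserts that iteration strictly increases the exponent when fewer than a third of the sequences are outliers. We show that this assertion is false: iteration can leave the exponent unchanged, and it can decrease it.
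\end{abstract}

\section{Introduction}

In outlier hypothesis testing (OHT), a minority of $M$ observed sequences follow an anomalous density $\fA$ and the rest follow a nominal density $\fN$. The minority must be found without knowing either density.

For finite alphabets, the problem was studied by Li, Nitinawarat, and Veeravalli~\cite{Li}, and Bu, Zou, and Veeravalli~\cite{Bu} replaced exhaustive search by clustering. For continuous observations, Zou \emph{et al.}~\cite{Zou} and Zhu and Zhou~\cite{ZZ25} built tests on the maximum mean discrepancy (MMD)~\cite{Gretton}. Zhu and Zhou~\cite{ZZ} then combined the two approaches. Write $\delta=\MMD(\fN,\fA)$, and let $K_0$ bound the kernel. Their main result~\cite[Theorem~1]{ZZ} gives the misclassification exponent $\delta^4/(96K_0^2)$ when the number $s$ of outliers is known, and~\cite[Theorem~2]{ZZ} treats unknown $s$.

The proofs in~\cite{ZZ} list the error events of each stage of each test and apply McDiarmid's inequality to a quadratic statistic of three sequences. Iterations are handled by a recursion over rounds and the mean of a pooled statistic. The related analysis of $k$-medoids clustering by Wang \emph{et al.}~\cite{Wang} uses both pairs and triples of sequences, with a union bound over rounds. Later work on sequence matching~\cite{Zhou26} also relies on McDiarmid's inequality.

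Our proof uses only pairs. If the threshold $\delta^2/3$ separates the within-class statistics from the between-class statistics, then neither test misclassifies in any round. With the two-sample bounds of~\cite{ZZ}, even the best threshold would give only the exponent $\delta^4/(256K_0^2)$. We avoid this loss by treating the statistic as the squared norm of a sum of independent vectors. Within a class the summands are symmetric, and between classes it suffices to project them on one direction. This removes the triples, the recursion, the pooled statistic and McDiarmid's inequality, and it gives larger exponents.

The ingredients are known. The deterministic condition is the strict separation property of Balcan, Blum, and Vempala~\cite{BBV}. Threshold arguments for clustering sequences appear in~\cite{Wang} and~\cite[Theorem~4.1]{Ryabko}, and the majority argument for the initial reference comes from~\cite{Bu}. Bounding the hyperbolic cosine of a norm is the method of Pinelis~\cite{Pinelis}, of which we need only an easy symmetric case. The direction of projection is the witness function of Gretton \emph{et al.}~\cite{Gretton}, who also prove concentration of the unsquared plug-in MMD. Our contribution is to combine these into a shorter proof of stronger bounds for the tests of~\cite{ZZ}.

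We do not prove the second assertion of~\cite[Theorem~1]{ZZ}, that iteration strictly improves the exponent when $s<M/3$, because it is false. Proposition~\ref{prop} refutes it, along with its non-strict version. In its place we prove that the lower bound holds after any number of iterations, for every $s<M/2$.

\section{Basics}
\subsection*{Notation}
We write $[M]=\{1,\ldots,M\}$ and $a_+=\max\{a,0\}$, and we use natural logarithms. The \emph{exponent} of a sequence of probabilities $p_n$ is $\liminf_{n\to\infty}-\frac1n\log p_n$.

\subsection{Problem Formulation}
We observe independent sequences $Y_1^n,\ldots,Y_M^n$, each consisting of $n\ge2$ i.i.d.\ real samples. Under hypothesis $\HB$, where $\calB\subset[M]$ and $0<|\calB|<M/2$, the sequences indexed by $\calB$ have density $\fA$ and the others have density $\fN$. We call $\calB$ and its complement the two \emph{classes}, and we write $\PB$ for probability under $\HB$.

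\subsubsection{Case of Known Number of Outliers}
The test $\Phi_n$ is given $s=|\calB|$. Its misclassification probability is $\beta_\calB(\Phi_n)=\PB\{\Phi_n\ne\HB\}$, with exponent $\EF(\Phi_n)$.

\subsubsection{Case of Unknown Number of Outliers}
The test is not given $|\calB|$, and it may output the null hypothesis $\Hr$ that all sequences are nominal. The misclassification, false reject and false alarm probabilities are
\[
\beta_\calB=\PB\{\Phi_n\notin\{\HB,\Hr\}\},\qquad
\zeta_\calB=\PB\{\Phi_n=\Hr\},\qquad
\mathrm{P}_{\mathrm{FA}}=\Pr\{\Phi_n\ne\Hr\mid\Hr\}.
\]
Their exponents are $\mathrm{E}_{\beta_\calB}$, $\mathrm{E}_{\zeta_\calB}$ and $\mathrm{E}_{\mathrm{FA}}$.

\subsection{MMD Metric}
Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ be a measurable kernel, where $\phi$ is the feature map into its reproducing kernel Hilbert space. As in~\cite{ZZ25}, let $K_0=\sup_{x,y}k(x,y)\in(0,\infty)$, so that $\|\phi(x)\|\le\sqrt{K_0}$. The kernel may take negative values. The Gaussian kernel $e^{-(x-y)^2/(2\sigma_0^2)}$ has $K_0=1$.

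With $\mu_f=\mathsf{E}_f[\phi(X)]$, the metric is $\MMD(f_1,f_2)=\|\mu_{f_1}-\mu_{f_2}\|$. In particular,
\begin{equation}\label{delta}
\delta:=\MMD(\fN,\fA)\le2\sqrt{K_0}.
\end{equation}
The tests use the unbiased estimator
\begin{equation}\label{est}
\MMD^2(x^{n_1},y^{n_2})=\frac{\sum_{t\ne u}k(x_t,x_u)}{n_1(n_1-1)}+\frac{\sum_{t\ne u}k(y_t,y_u)}{n_2(n_2-1)}-\frac{2\sum_{t,u}k(x_t,y_u)}{n_1n_2}.
\end{equation}
Let $m_x$ and $m_y$ be the averages of $\phi$ over the two samples, and let $q$ be the average of $k(x_t,x_t)$. The first term of~\eqref{est} equals $\|m_x\|^2-(q-\|m_x\|^2)/(n_1-1)$, where $\|m_x\|^2\le q\le K_0$. The second term is analogous, and the third is $-2\langle m_x,m_y\rangle$. Hence, for all samples of lengths $n_1,n_2\ge n$,
\begin{equation}\label{sand}
\|m_x-m_y\|^2-\frac{2K_0}{n-1}\le\MMD^2(x^{n_1},y^{n_2})\le\|m_x-m_y\|^2.
\end{equation}
We abbreviate $d_{ij}=\MMD^2(Y_i^n,Y_j^n)$. By~\eqref{sand}, $d_{ii}\le0$ and $d_{ij}\le4K_0$.

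\section{Main Results}
\subsection{Main Results for the Known Number of Outliers}

\subsubsection{Test Design and Asymptotic Intuition}
The \emph{ranking from $i$} lists all $j\in[M]$ in decreasing order of $d_{ij}$. Ties are broken arbitrarily throughout. Algorithm~\ref{alg1} restates the first test of~\cite{ZZ}, and $\Phi_n(l)$ denotes its decision after $l\ge0$ updates of the reference.

\begin{algorithm}[ht]
\caption{The test $\Phi_n(l)$ of~\cite{ZZ} for a known number $s$ of outliers}\label{alg1}
\begin{algorithmic}[1]
\State Draw a seed uniformly from $[M]$. Let the reference $a$ be entry $\lceil M/2\rceil$ of the ranking from the seed.
\State Let $\calD$ consist of the first $s$ entries of the ranking from $a$.
\For{$l$ rounds}
\State Update $a$ to the index $i\notin\calD$ minimizing $\MMD^2(Y_i^n,\bar{\mathbf Y}_i)$, where $\bar{\mathbf Y}_i$ pools all $Y_j^n$ with $j\notin\calD\cup\{i\}$.
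\State Let $\calD$ consist of the first $s$ entries of the ranking from $a$.
\EndFor
\State Return $\mathrm{H}_{\calD}$.
\end{algorithmic}
\end{algorithm}

Call the data \emph{separated} if $d_{ij}<d_{ih}$ whenever $j$ is in the class of $i$ (possibly $j=i$) and $h$ is in the other class. This is typical for large $n$, since these statistics tend to $0$ and $\delta^2$, respectively. On separated data, every ranking lists the opposite class first, and this fact determines every decision of the test.

\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{thm1}
For all densities $(\fN,\fA)$, all $\calB$ with $0<|\calB|=s<M/2$, and all $l\ge0$, Algorithm~\ref{alg1} satisfies
\begin{equation}\label{main}
\EF(\Phi_n(l))\ge\frac{\delta^2}{24K_0}\ge\frac{\delta^4}{96K_0^2}.
\end{equation}
This remains true if $l$ depends on $n$ and on the data.
\end{theorem}

The proof is in Appendix~\ref{appA}. For $l=0$, the outer inequality in~\eqref{main} is the bound of~\cite[Theorem~1]{ZZ}. The new bound is larger by the factor $4K_0/\delta^2\ge1$, which is unbounded as $\delta\to0$.

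The same theorem in~\cite{ZZ} asserts that $\EF(\Phi_n(l))>\EF(\Phi_n(0))$ as $l\to\infty$ whenever $s<M/3$. This fails trivially when $\fN=\fA$. It also fails for distinct densities and characteristic kernels, that is, kernels whose MMD vanishes only for equal distributions.

\begin{proposition}\label{prop}
Let $s=1$.
\begin{enumerate}
\item[(i)] For $M=4$, there are a Gaussian kernel and densities $(\fN,\fA)$ such that $0<\EF(\Phi_n(l))=\EF(\Phi_n(0))<\infty$ for all $l$.
\item[(ii)] For each $M\ge7$, there are a bounded characteristic kernel and densities $(\fN,\fA)$ such that $0<\EF(\Phi_n(l))<\EF(\Phi_n(0))$ for all $l\ge1$.
\end{enumerate}
In both cases $\EF(\Phi_n(l))$ is the same for all $l\ge1$, even if $l$ grows with $n$.
\end{proposition}

The proof is in Appendix~\ref{appC}, and neither of our theorems depends on it. The argument for strict improvement in~\cite{ZZ} breaks at two points. It passes from a strict inequality between probabilities to a strict inequality between exponents. It also bounds $\beta_\calB(\Phi_n(0))$ from below by the probability of an event that need not cause an error.

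\subsection{Main Results for the Unknown Number of Outliers}

\subsubsection{Test Design and Asymptotic Intuition}
Algorithm~\ref{alg2} restates the second test of~\cite{ZZ}. Its first step runs a two-sample test on each pair. Its remaining steps succeed on the same separated data as before.

\begin{algorithm}[ht]
\caption{The test of~\cite{ZZ} for an unknown number of outliers, with threshold $\lambda$}\label{alg2}
\begin{algorithmic}[1]
\State If $d_{ij}<\lambda$ for all $i\ne j$, return $\Hr$.
\State Draw $a\in[M]$ at random, and let $b$ be the first entry of the ranking from $a$.
\State Assign each $i\in[M]$ to the center $c\in\{a,b\}$ minimizing $d_{ic}$.
\State Return $\mathrm{H}_{\calD}$, where $\calD$ is the smaller cluster.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{thm2}
For all densities $(\fN,\fA)$, all $\calB$ with $0<|\calB|<M/2$, and all $\lambda\ge0$, Algorithm~\ref{alg2} satisfies
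\[
\mathrm{E}_{\beta_\calB}\ge\frac{\delta^2}{24K_0},\qquad
\mathrm{E}_{\zeta_\calB}\ge\frac{(\delta-\sqrt\lambda)_+^2}{4K_0},\qquad
\mathrm{E}_{\mathrm{FA}}\ge\frac{\lambda}{8K_0}.
\]
\end{theorem}

The proof is in Appendix~\ref{appB}. The corresponding bounds of~\cite[Theorem~2]{ZZ} are
\[
\frac{\delta^4}{96K_0^2},\qquad\frac{(\delta^2-\lambda)_+^2}{64K_0^2},\qquad\frac{\lambda^2}{64K_0^2},
\]
and all three follow. The first follows from~\eqref{delta}. The second follows because $\delta+\sqrt\lambda\le4\sqrt{K_0}$ when $\lambda\le\delta^2$. The third is immediate for $\lambda\le4K_0$, and for $\lambda>4K_0$ a false alarm is impossible. The positive part is not displayed in~\cite{ZZ} but must be understood there, since $\zeta_\calB\to1$ when $\lambda>\delta^2$.

\section{Numerical Results}
We evaluate the bounds in the setting used for the experiments of~\cite{ZZ}: $\fN=\mathcal N(0,1)$, $\fA=\mathcal N(1.5,1)$, the Gaussian kernel with $\sigma_0=1$, and $\lambda=0.3\,\delta^2$. Here $\delta^2=\frac{2}{\sqrt3}(1-e^{-3/8})\approx0.361$, and the guaranteed exponents are as follows.
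\begin{center}
\begin{tabular}{lccc}
\hline
 & Misclassification & False reject & False alarm\\
\hline
Zhu and Zhou~\cite{ZZ} & $0.0014$ & $0.0010$ & $0.0002$\\
Theorems~\ref{thm1} and~\ref{thm2} & $0.0150$ & $0.0185$ & $0.0135$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
Both tests of~\cite{ZZ} identify the outliers once every pair of sequences is classified correctly by a two-sample test. This gives all their exponent bounds in a stronger form, uniformly in the number of iterations. The condition $s<M/3$ does not ensure that iteration helps. It remains to find conditions under which it does, and to decide whether iteration can lower the exponent for the Gaussian kernel.

\appendix

\subsection{Proof of Theorem~\ref{thm1}}\label{appA}
We use Hoeffding's inequality~\cite[Theorem~2]{Hoeffding}: if $Z$ is a sum of $N$ independent random variables with values in $[-c,c]$, then $\Pr\{Z\le\mathsf{E}Z-x\}\le e^{-x^2/(2Nc^2)}$ for all $x\ge0$.

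\begin{lemma}\label{lem}
Let $X^n$ and $Y^n$ be independent i.i.d.\ samples, let $\lambda\ge0$, and put $\lambda_n=\lambda+2K_0/(n-1)$.
\begin{enumerate}
\item[(a)] If the samples have the same density, then $\Pr\{\MMD^2(X^n,Y^n)\ge\lambda\}\le2e^{-n\lambda/(8K_0)}$.
\item[(b)] If their densities are $\fN$ and $\fA$ and $\lambda_n<\delta^2$, then $\Pr\{\MMD^2(X^n,Y^n)<\lambda\}\le e^{-n(\delta-\sqrt{\lambda_n})^2/(4K_0)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\sum_{t=1}^n(\phi(X_t)-\phi(Y_t))$. By~\eqref{sand}, the event in (a) implies $\|S\|\ge n\sqrt\lambda$, and the event in (b) implies $\|S\|<n\sqrt{\lambda_n}$.

(a) For vectors $v,w$, the two numbers $\|v\pm w\|^2$ lie between the two numbers $(\|v\|\pm\|w\|)^2$ and have the same sum. Since $\cosh\sqrt x=\sum_{j\ge0}x^j/(2j)!$ is convex on $[0,\infty)$,
\[
\tfrac12\big(\cosh\|v+w\|+\cosh\|v-w\|\big)\le\cosh\|v\|\,\cosh\|w\|.
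\]
The summands of $S$ are independent, symmetric, and of norm at most $2\sqrt{K_0}$. Removing them one at a time with this inequality gives, for $\theta\ge0$,
\[
\mathsf{E}\cosh\|\theta S\|\le\cosh^n(2\theta\sqrt{K_0})\le e^{2nK_0\theta^2}.
\]
By Markov's inequality, $\Pr\{\|S\|\ge n\sqrt\lambda\}\le2e^{2nK_0\theta^2-n\theta\sqrt\lambda}$. Take $\theta=\sqrt\lambda/(4K_0)$.

(b) Let $u$ be the unit vector $(\mu_{\fN}-\mu_{\fA})/\delta$. Then $\|S\|\ge\langle u,S\rangle$. The latter has mean $n\delta$ and is a sum of $2n$ independent variables in $[-\sqrt{K_0},\sqrt{K_0}]$. Apply Hoeffding's inequality with $x=n(\delta-\sqrt{\lambda_n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We may assume $\delta>0$. Since $d_{ii}\le0$, the data are separated if $d_{ij}<\delta^2/3$ for all distinct $i,j$ in the same class and $d_{ij}\ge\delta^2/3$ for all $i,j$ in different classes. Apply Lemma~\ref{lem} with $\lambda=\delta^2/3$ to each of the $\binom M2$ pairs. Because $(1-1/\sqrt3)^2/4>1/24$, for all large $n$,
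\begin{equation}\label{sep}
\PB\{\text{the data are not separated}\}\le M^2e^{-n\delta^2/(24K_0)}.
\end{equation}

Suppose the data are separated. The ranking from a nominal index begins with the $s<\lceil M/2\rceil$ outliers, and the ranking from an outlier begins with the $M-s\ge\lceil M/2\rceil$ nominal indices. So the first reference is nominal, whatever the seed. A nominal reference gives $\calD=\calB$. The next reference is chosen outside $\calD$, so it is again nominal. Thus $\calD=\calB$ in every round, and~\eqref{sep} gives the first inequality in~\eqref{main}. The second follows from~\eqref{delta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{appB}
On separated data, the centers $a$ and $b$ lie in different classes, and each index joins the center of its own class. The smaller cluster is then $\calB$, so~\eqref{sep} also bounds $\beta_\calB$.

A false reject requires $d_{ij}<\lambda$ for a fixed pair $i\in\calB$, $j\notin\calB$. For $\lambda<\delta^2$, Lemma~\ref{lem}(b) gives the stated exponent because $\lambda_n\to\lambda$. For $\lambda\ge\delta^2$ there is nothing to prove.

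A false alarm requires $d_{ij}\ge\lambda$ for some pair of distinct nominal sequences. Lemma~\ref{lem}(a) gives $\mathrm{P}_{\mathrm{FA}}\le M^2e^{-n\lambda/(8K_0)}$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{appC}
Take $\calB=\{M\}$ and $n$ large. Call an ordered pair $(i,j)$ of distinct nominal indices \emph{bad} if $d_{ij}\ge d_{iM}$, and let $p_n$ be the probability that $(1,2)$ is bad.

Two observations apply to both constructions below. First, $d_{12}-d_{1M}$ is a nonconstant real-analytic function of the samples on each of finitely many boxes covering the support, so $d_{12}\ne d_{1M}$ almost surely. Second, almost surely $d_{iM}>0$ for every nominal $i$, so the data are separated unless some pair is bad. By Appendix~\ref{appA}, an error therefore requires a bad pair, and
\begin{equation}\label{upper}
\beta_\calB(\Phi_n(l))\le M^2p_n\qquad\text{for all }l.
\end{equation}
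All the misclassification exponents are positive by Theorem~\ref{thm1}.

\medskip
\emph{Part (i).} Let $\sigma_0=100$, and let $\fN$ and $\fA$ be uniform on $[-1,1]$ and $[2.5,3]$. Let $z_i$ be the sample mean of $Y_i^n$. For $|x-y|\le4$,
\[
0\le k(x,y)-1+\frac{(x-y)^2}{2\sigma_0^2}\le\frac{32}{\sigma_0^4}.
\]
By~\eqref{sand}, each statistic used by the test, multiplied by $\sigma_0^2$, is within $64/\sigma_0^2+2\sigma_0^2/(n-1)\le0.01$ of the squared distance between the two sample means. So the statistics correctly order any two such distances that differ by at least $1/4$.

If $(1,2)$ is bad, then $(z_4-z_2)(z_4+z_2-2z_1)\le0.02$. As $z_4-z_2\ge1$, we get $z_4+z_2-2z_1\le0.02$, and hence $z_1\ge0.74$ and $z_2\le-0.48$. Suppose also that $|z_3|\le0.2$ and that the seed is $2$. This event is independent of sequences $1,2,4$, and its probability tends to $1/4$.

Now $z_2<z_3<z_1<z_4$, with gaps larger than $1/4$. The ranking from the seed is $4,1,3,2$, so the reference is $1$. Since $(1,2)$ is bad, the test sets $\calD=\{2\}$. Put $g=z_1-z_3$ and $h=z_4-z_1$, both larger than $1/2$. The distances from $z_3$, $z_1$, $z_4$ to the mean of the other two are $g+h/2$, $|g-h|/2$, $h+g/2$. The second is the smallest by more than $1/4$, so the update returns $1$, and the error repeats forever. Thus $\beta_\calB(\Phi_n(l))\ge p_n/5$ for all $l$. With~\eqref{upper}, every $\Phi_n(l)$ has the exponent of $p_n$.

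This exponent is finite. Indeed, $(1,2)$ is bad whenever sequences $1$, $2$, $4$ lie entirely in $[0.9,1]$, $[-1,-0.9]$, $[2.5,2.6]$, respectively, so $p_n\ge2000^{-n}$.

\medskip
\emph{Part (ii).} In the plane, let
\[
Q=(0,0),\qquad P=(5,0),\qquad R=(-1,-2),\qquad C=(0,5).
\]
Let $\varepsilon>0$ be small in terms of $M$. Let $\psi:\mathbb R\to\mathbb R^2$ equal $Q$, $P$, $R$ on $[0,1)$, $[1,2)$, $[2,3)$, respectively, and $(0,5-\varepsilon)$ elsewhere. The kernel
\[
k(x,y)=\langle\psi(x),\psi(y)\rangle+\varepsilon e^{-(x-y)^2/2}
\]
is bounded, and it is characteristic because the Gaussian kernel is. With $\eta=1/(10M)$, let $\fN$ have heights $1-11\eta$, $\eta$, $10\eta$ on those three intervals, and let $\fA$ be uniform on $[3,4)$. The nominal mean of $\psi$ is $W=-\eta(5,20)$, and $\|W\|<0.3$. Let $z_i$ now be the average of $\psi$ over $Y_i^n$. By~\eqref{sand}, each statistic is within $2\varepsilon$ of the squared distance between the corresponding averages of $\psi$.

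The function $F(v,w)=\|v-w\|^2-\|v-C\|^2$ is affine in $v$ and convex in $w$. It vanishes at $(Q,P)$ and is at most $-10$ at the other eight points of $\{Q,P,R\}^2$. Hence $F(z_1,z_2)\le-10(1-\alpha_1\alpha_2)$, where $\alpha_1$ is the fraction of sequence $1$ mapped to $Q$ and $\alpha_2$ is the fraction of sequence $2$ mapped to $P$. If $(1,2)$ is bad, then $F(z_1,z_2)\ge-O(\varepsilon)$, so $z_1$ and $z_2$ are within $O(\varepsilon)$ of $Q$ and $P$.

Consider the test with exact squared distances on the configuration $z_1=Q$, $z_2=P$, $z_M=C$, $z_3=\cdots=z_{M-1}=W$.
\begin{itemize}
\item We have $0<\|Q-W\|<5<\|P-W\|<\|C-W\|<\|P-C\|$. So from any seed, the distance to $W$ differs from the distances to $Q$, $P$ and $C$. The $M-3$ copies of $W$ are therefore consecutive in the ranking. They cover positions $4,\ldots,M-3$, which include $\lceil M/2\rceil$. The first reference is a copy of $W$, and the first decision is the correct set $\{M\}$.
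\item If $\calD$ is $\{M\}$ or $\{2\}$, the remaining points have mean $G=(Z+(M-3)W)/(M-1)$, with $Z=P$ or $Z=C$. The distance from one of these points to the mean of the others is a fixed multiple of its distance to $G$. We have $\|G\|<5/2<\|G-Z\|$ and
\[
(M-1)\big(\|G-W\|^2-\|G\|^2\big)=-2\langle Z,W\rangle-(M-5)\|W\|^2\ge50\eta-425M\eta^2>0.
\]
So the update selects $Q$, which is index $1$.
\end{itemize}
These comparisons are strict. For small $\varepsilon$ they therefore hold for the actual statistics whenever $(1,2)$ is bad and $\|z_j-W\|\le\varepsilon$ for all $3\le j<M$. On that event $\Phi_n(0)$ is correct. Every update, however, selects index $1$, whose ranking begins with $2$, so $\Phi_n(l)$ errs for all $l\ge1$.

The condition on $z_3,\ldots,z_{M-1}$ is independent of sequences $1,2,M$. By Hoeffding's inequality in each coordinate, it fails with probability at most $e^{-cn}$ for some $c>0$. Since an error requires a bad pair, symmetry among the nominal indices gives
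\[
\beta_\calB(\Phi_n(0))\le M^2p_ne^{-cn},\qquad
\beta_\calB(\Phi_n(l))\ge p_n(1-e^{-cn})\quad(l\ge1).
\]
With~\eqref{upper}, the exponent of $\Phi_n(l)$ equals that of $p_n$ for $l\ge1$, and the exponent of $\Phi_n(0)$ is at least this value plus $c$.

It remains to see that the exponent of $p_n$ is finite. If $\alpha_1=\alpha_2=1$, then $d_{12}-d_{1M}\ge25-(5-\varepsilon)^2-4\varepsilon>0$. Hence $p_n\ge(\eta(1-11\eta))^n$. \qed

\end{document}
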